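\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ann}{\mathsf{Ann}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\maj}{\mathrm{Maj}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sortlabel}{\textsc{Sort-and-Label}}

\title{Query-Optimal PAC Learning from the Crowd\\ with Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

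\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many noisy labels and pairwise comparisons are needed to PAC learn a class of VC dimension $d$ from the crowd. Suppose a random worker labels correctly with probability $\frac12+\alpha$ and compares correctly with probability $\frac12+\beta$. Then $O(\alpha^{-2}\log\frac{1}{\epsilon\delta})$ labels and $O(\beta^{-2}(d+\log\frac1\delta)/\epsilon)$ comparisons suffice, even if comparisons between instances of the same label are arbitrary. Matching lower bounds hold for halfspaces. Given an efficient proper learner for noiseless data, the same bounds are attained in polynomial time whenever $\epsilon\le\log^{-2}(d/\delta)$. For larger $\epsilon$ the polynomial-time algorithm pays an additive term, and we show that black-box reductions must pay such a term. Compared with the algorithm of Zeng and Shen (2022), the label complexity no longer depends on $d$, the comparison overhead falls from a constant to $o(1)$, and $\beta$ may be arbitrarily small.
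\end{abstract}

\section{Introduction}

Training data are often annotated by crowd workers, some of whom are careless or hostile. Asking several workers the same question removes the errors, but multiplies the cost. The crowdsourced PAC model of Awasthi, Blum, Haghtalab and Mansour \cite{ABHM17} asks how much of this redundancy is needed when the goal is an accurate classifier. They showed that a constant number of crowd labels per training example suffices, with the usual sample size $m_{\epsilon,\delta}=\Theta\big((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ as the benchmark.

Zeng and Shen \cite{ZS22} let the learner also ask which of two instances is more positive, a question that workers tend to find easier. Assuming $\beta=\Omega(1)$, they gave an efficient algorithm that uses $\alpha^{-2}\tilde O(\log\frac{d+1/\delta}{\epsilon})$ labels and
\begin{equation}\label{eq:zs}
O\big(n_{\epsilon,\delta}+n_{\sqrt\epsilon,\delta}\log^2 n_{\sqrt\epsilon,\delta}\big)\ \text{comparisons},\qquad
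n_{\epsilon,\delta}=\Theta\Big(\frac{d\log(1/\epsilon)+\delta^{-1/1000}}{\epsilon}\Big).
\end{equation}
For fixed $\delta$ and $\epsilon\le\log^{-4}d$ this is $O(m_{\epsilon,\delta})$, a \emph{constant comparison overhead}. To our knowledge these are still the best bounds in the model.

Constant overhead, however, is not the limit. With perfect labels, the optimal sample complexity \cite{Han16} is of order
\[
m^*:=\frac{d+\log(1/\delta)}{\epsilon},
\]
which can be smaller than $m_{\epsilon,\delta}$ by a factor $\log\frac1\epsilon$. Locating a threshold on a line takes only $O(\alpha^{-2}\log\frac{1}{\epsilon\delta})$ noisy labels. We show that one algorithm meets both of these benchmarks at once.

\subsection{Main results: optimal query complexity}

\begin{theorem}[Theorem~\ref{thm:main}, informal]
Every class of VC dimension $d$ can be learned from the crowd with $O(m^*)$ unlabeled instances, $O(\alpha^{-2}\log\frac1{\epsilon\delta})$ labels and $O(\beta^{-2}m^*)$ comparisons. If the class has an efficient proper PAC learner, the algorithm can be made efficient at the price of a factor $1+\epsilon\cdot\tilde O(\log\frac d\delta)$ in the number of comparisons.
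\end{theorem}

\begin{theorem}[Theorems~\ref{thm:lower} and~\ref{thm:blackbox}, informal]
Learning halfspaces in $\R^d$ with $m_L$ labels and $m_C$ comparisons requires $\alpha^2m_L=\Omega(\log\frac1{\epsilon\delta})$ and $\alpha^2m_L+\beta^2m_C=\Omega(m^*)$. An efficient black-box reduction to standard PAC learning also requires $\alpha^2m_L+\beta^2m_C=\Omega(d\log d)$.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Labels & Comparisons & Range of $\beta$\\
\midrule
\cite{ZS22} & $\alpha^{-2}\,\tilde O\big(\log\frac{d+1/\delta}{\epsilon}\big)$ & $O\big((d\log\frac1\epsilon+\delta^{-1/1000})/\epsilon\big)$ & $\beta=\Omega(1)$\\[2pt]
Theorem~\ref{thm:main} & $O\big(\alpha^{-2}\log\frac1{\epsilon\delta}\big)$ & $O\big(\beta^{-2}(d+\log\frac1\delta)/\epsilon\big)$ & any\\
\bottomrule
\end{tabular}
\caption{Polynomial-time algorithms in the regime $\epsilon\le\log^{-4}(d/\delta)$.}
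\end{table}

\subsection{Overview of techniques}

The algorithms of \cite{ABHM17,ZS22} apply one step of Schapire's boosting \cite{Sch90} to three classifiers of error $O(\sqrt\epsilon)$, and they inherit a factor $\log\frac1\epsilon$ from the learner that produces these classifiers. Our algorithm calls the standard learner only at constant accuracy. It has three ingredients.

\medskip\noindent{\bfseries 1) An annotator built from pivot lists.}
We spend all labels at the start, on a randomized procedure that afterwards simulates a label query by $O(\beta^{-2})$ comparisons on average. The procedure compares its input with a short list of labeled pivots. It may abstain on a small part of the space, but it is nowhere likely to be wrong. Its construction ignores the hypothesis class, which is why $d$ disappears from the label complexity.

\medskip\noindent{\bfseries 2) Halving the error at constant cost per instance.}
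A classifier of error $\eta$ lets us label $\Theta(k/\eta)$ fresh instances, with only $O(k)$ mistakes, using $O(1)$ annotator calls per instance on average. Smooth boosting then finds a committee of hypotheses that has a large margin on all but $O(k)$ of these instances.

\medskip\noindent{\bfseries 3) A robust majority of three.}
Rawal and Zhivotovskiy \cite{RZ26} proved that the majority of three independent consistent classifiers is an optimal PAC learner. We extend their argument to committees that fail on a few training points. Three such committees give error $\eta/2$, so the costs of successive rounds form a geometric series.

\section{Related Works}

\noindent{\bfseries Learning from the crowd.}
The closest works are \cite{ABHM17,ZS22}. We borrow the random-walk filter of the former, and from the latter the idea of inferring labels by comparison with labeled support instances. Heinecke and Reyzin \cite{HR19} treat workers with classification noise. Zeng and Shen \cite{ZS23} later allowed an adversarial majority by adding a trusted oracle, again with $\tilde O(\log\frac d\epsilon)$ labels and constant comparison overhead. They also remark that merge sort would make the dependence on $1/\delta$ logarithmic. We consider only a correct majority.

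\medskip\noindent{\bfseries Learning with comparisons.}
Kane et al.\ \cite{KLMZ17} and Hopkins et al.\ \cite{HKLM20} obtain exponential savings when the inference dimension is bounded, a condition that fails for general halfspaces in $\R^3$. Xu et al.\ \cite{XZS17} sort and then search, and their label bounds are essentially independent of $d$. Like us, they constrain comparisons only across the two classes. Their comparisons are persistent and may be wrong on only an $O(\epsilon^2)$ fraction of pairs, and their algorithm for general classes maintains a version space. They also observed that the label lower bound for thresholds survives the addition of comparisons. Noisy binary search in the form we use is due to Feige et al.\ \cite{FRPU94}. For labels alone, Hanneke and Yang \cite{HY15} give minimax bounds under bounded noise up to logarithmic factors.

\medskip\noindent{\bfseries Optimal PAC learning.}
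The optimal noiseless sample complexity is due to Hanneke \cite{Han16}, and its analogue for boosting to Larsen and Ritzert \cite{LR22}. The majority of three was shown to be optimal in expectation in \cite{AHLZ24}, and for voting classifiers in \cite{HL25}. The high-probability bound for consistent classifiers is from \cite{RZ26}. These optimality results assume that the whole sample is labeled correctly, which we cannot afford.

\section{Preliminaries}\label{sec:setup}

Let $\H$ be a class of functions $\X\to\{-1,1\}$ of VC dimension $d\ge1$. Instances are drawn from an unknown distribution $\D$, the target is some $h^*\in\H$, and $\err(h):=\Pr_{x\sim\D}(h(x)\ne h^*(x))$. Throughout, $\epsilon,\delta,\alpha,\beta\in(0,\frac12]$, logarithms are natural unless a base is shown, and hidden constants are absolute. We do not optimize constants, and we make the usual measurability assumptions. We write $\tilde O(f)$ for $O(f\cdot\mathrm{polylog}f)$ and $\maj$ for a majority vote with ties broken towards $+1$.

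\medskip\noindent{\bfseries Standard PAC learning.}
The following assumption is needed only for computational efficiency.

\begin{assumption}\label{as:pac}
There are a polynomial-time algorithm $\A_\H$ and an absolute constant $K\ge1$ with the following property. Given $m_{\epsilon,\delta}:=\lceil\frac K\epsilon(d\log\frac1\epsilon+\log\frac1\delta)\rceil$ correctly labeled i.i.d.\ instances from any distribution, $\A_\H$ returns a member of $\H$ whose error on that distribution is at most $\epsilon$ with probability at least $1-\delta$.
\end{assumption}

This is the assumption of \cite{ZS22}, with the output required to lie in $\H$, as it does for the consistency oracle of \cite{ABHM17}. For an improper learner, our results hold with $d$ read as the VC dimension of a class that contains $\H$ and all possible outputs.

\medskip\noindent{\bfseries Crowd model.}
A label query shows a worker one sampled instance. A comparison query shows an ordered pair of sampled instances, and the worker selects one of the two.

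\begin{assumption}\label{as:crowd}
Each query goes to a freshly drawn worker, so answers are independent and the law of an answer depends only on the query. A label query on $x$ returns $h^*(x)$ with probability at least $\frac12+\alpha$. If $h^*(x)\ne h^*(x')$, a comparison query on $(x,x')$ selects the positive instance with probability at least $\frac12+\beta$.
\end{assumption}

In \cite{ZS22}, $h^*=\mathrm{sign}(f^*)$ for a real-valued $f^*$, and \emph{every} comparison follows the order of $f^*$ with probability at least $\frac12+\beta$. We call this the \emph{ordered model}. It is a special case of Assumption~\ref{as:crowd}, which allows comparisons within a class to be random or cyclic. Our upper bounds hold under Assumption~\ref{as:crowd}, and our lower bounds hold in the ordered model.

\medskip\noindent{\bfseries Crowdsourced PAC learning.}
A learner has \emph{label complexity} $m_L$ and \emph{comparison complexity} $m_C$ if it never exceeds these numbers of queries and, with probability at least $1-\delta$, outputs a classifier of error at most $\epsilon$. The classifier need not belong to $\H$. The labeling and comparison \emph{overheads} are $m_L/m_{\epsilon,\delta}$ and $m_C/m_{\epsilon,\delta}$.

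\subsection{Labeling by sorting and its limitation}\label{sec:sort}

A \emph{duel at level $\gamma$} between $x$ and $z$ is a majority vote of comparison queries, each presenting the pair in a uniformly random order. The number of queries is the least odd integer that is at least $\frac1{2\beta^2}\log\frac1\gamma$. We use two properties.
\begin{itemize}
\item[(D1)] If $h^*(x)\neq h^*(z)$, the positive instance wins with probability at least $1-\gamma$.
\item[(D2)] $\Pr(x\text{ beats }z)+\Pr(z\text{ beats }x)=1$ for all $x,z$, both terms being $\frac12$ if $x=z$.
\end{itemize}
The first follows from Hoeffding's inequality and the second from the random order.

The procedure $\sortlabel(U,\gamma)$ merge-sorts $U$ using duels at level $\gamma/(2|U|^2)$, and then finds the sign change by noisy binary search. It is a variant of the primitives in \cite{XZS17,ZS22}.

\begin{proposition}\label{prop:sort}
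Let $|U|\le u$, $u\ge2$ and $\gamma\le\frac12$. With probability at least $1-\gamma$, $\sortlabel(U,\gamma)$ labels all of $U$ correctly. It always uses $O(\alpha^{-2}\log\frac u\gamma)$ labels and $O(\beta^{-2}|U|\log u\log\frac u\gamma)$ comparisons.
\end{proposition}

Applied to a whole training set, this loses two logarithmic factors in the comparisons, and its label cost grows with $d$. We will apply it only to sets of size $\tilde O(1/\sqrt\epsilon)$.

\section{Main Algorithm and Performance Guarantee}

We first state the generalization bound on which the algorithm rests. A \emph{committee} is a finite list of classifiers. It \emph{$\kappa$-fits} a sample $S$ if its members belong to $\H$ and at most $\kappa$ points of $S$, counted with multiplicity, are misclassified by more than a quarter of the members.

\begin{theorem}[Robust majority of three]\label{thm:three}
There is an absolute constant $C_0\ge1$ such that the following holds for all integers $n\ge\kappa\ge d$. Consider any randomized procedure that draws $S\sim\D^n$ and outputs a committee $G$. Let $(S_i,G_i)$, $i=1,2,3$, be independent runs, and let $h=\maj(\maj(G_1),\maj(G_2),\maj(G_3))$. Then
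\[
\Pr\big(G_i\ \kappa\text{-fits }S_i\text{ for all }i,\ \text{and}\ \err(h)>C_0\kappa/n\big)\le3e^{-\kappa}.
\]
\end{theorem}

The main algorithm is Algorithm~\ref{alg:main}. Its global parameters are
\begin{equation}\label{eq:params}
M=\lceil1212\,C_0\rceil,\qquad \tau=\lceil\log_2(1/\epsilon)\rceil,\qquad T=\lceil20\log(M/\epsilon)\rceil,\qquad \delta'=\frac{\delta}{36\tau T}.
\end{equation}
It has two variants, which differ in one step of Phase~2. The \emph{ERM variant} minimizes a weighted empirical error over $\H$. The \emph{efficient variant} accesses $\H$ only through $\A_\H$.

\begin{algorithm}[h]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Phase 1:} $\Ann\gets\textsc{Build-Annotator}(\epsilon/M,\delta)$.
\STATE {\bfseries Phase 2:} $h_0\gets$ the constant $+1$.
\FOR{$t=1,\dots,\tau$}
\STATE $k_t\gets d+\lceil\log\frac1\delta\rceil+4+(\tau-t)$.
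\STATE Let $G_1,G_2,G_3$ be independent runs of $\textsc{Committee}(h_{t-1},2^{1-t},k_t)$.
\STATE $h_t\gets\maj(\maj(G_1),\maj(G_2),\maj(G_3))$.
\ENDFOR
\RETURN $h_\tau$. (Halt early if the query budget of Theorem~\ref{thm:main} runs out.)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main results]\label{thm:main}
Under Assumption~\ref{as:crowd}, Algorithm~\ref{alg:main} returns a classifier of error at most $\epsilon$ with probability at least $1-\delta$. It draws $O(m^*)$ instances and has label complexity
\[
m_L=O\Big(\frac1{\alpha^2}\log\frac1{\epsilon\delta}\Big).
\]
\begin{enumerate}
\item The ERM variant has comparison complexity $m_C=O(m^*/\beta^2)$.
\item Under Assumption~\ref{as:pac}, the efficient variant runs in time $\mathrm{poly}(d,\frac1\epsilon,\log\frac1\delta,\frac1\alpha,\frac1\beta)$ and has
\[
m_C=O\Big(\frac{m^*}{\beta^2}\Big(1+\epsilon\log^5\frac1\epsilon\cdot\log\frac d\delta\Big)\Big).
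\]
\item If Phase~1 is replaced by majority votes of labels, neither variant uses comparisons. The bounds in items 1 and 2, with $\alpha$ in place of $\beta$, then bound the label complexity.
\end{enumerate}
\end{theorem}

\begin{remark}[The price of efficiency]\label{rmk:price}
Put $\lambda=\log\frac d\delta$. If $\epsilon\le\lambda^{-2}$, then $\epsilon\lambda\log^5\frac1\epsilon\le\sqrt\epsilon\log^5\frac1\epsilon=O(1)$, so items 1 and 2 give the same bound. Otherwise $\log\frac1\epsilon\le2\log\lambda$. Hence the extra factor is always $O(1+\epsilon\lambda\log^5(2+\lambda))$.
\end{remark}

\begin{remark}[Comparison with earlier bounds]
For constant $\beta$, item 2 is never worse than \eqref{eq:zs}, because $m^*=O(n_{\epsilon,\delta})$ and the second term is $O(n_{\sqrt\epsilon,\delta}\log n_{\sqrt\epsilon,\delta})$. For fixed $\delta$ and $\epsilon\le\lambda^{-2}$, the comparison overhead is $O(1/\log\frac1\epsilon)$. Thus both overheads vanish as $\epsilon\to0$. In the same way, item 3 improves the constant labeling overhead that \cite{ABHM17} obtained for a correct majority.
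\end{remark}

\subsection{Analysis of Phase 1}

We measure comparisons in \emph{units} of $3/\beta^2$ queries. Phase~1 produces the following object.

\begin{definition}\label{def:ann}
A \emph{$(\xi,B)$-annotator} is a randomized procedure $\Ann:\X\to\{-1,1,\bot\}$, whose calls are independent, with three properties.
\begin{itemize}
\item[(A1)] For every $x$, $\Pr(\Ann(x)=-h^*(x))\le\frac14$.
\item[(A2)] Call $x$ \emph{covered} if $\Pr(\Ann(x)=h^*(x))\ge\frac34$. The uncovered points have mass at most $\xi$.
\item[(A3)] A call costs at most $B$ units, and its expected cost for $x\sim\D$ is at most $c_0:=4002$ units.
\end{itemize}
\end{definition}

A \emph{pivot list} is a sequence $(z_1,y_1),\dots,(z_J,y_J)$ of labeled instances. To \emph{run} it on $x$, hold a duel between $x$ and $z_j$ at level $2^{-j-5}$ for $j=1,2,\dots$ in turn. Stop and return $y_j$ if $y_j=1$ and $x$ wins, or if $y_j=-1$ and $x$ loses. If no pivot stops $x$, we say that $x$ \emph{passes}, and return $\bot$. We count the $j$-th duel as $j$ units, which is an upper bound on its cost. By (D1), a correctly labeled list returns $-h^*(x)$ with probability at most $\sum_{j\ge1}2^{-j-5}=\frac1{32}$.

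The \emph{ideal process} starts from the empty list and reads i.i.d.\ instances. It runs the current list on each one, and appends the instance with its true label if it passes. Property (D2) forces progress without any transitivity.

\begin{lemma}\label{lem:ideal}
After the ideal process has read $i$ instances, let $J_i$ be the length of the list, $W_i$ the probability that a fresh $x\sim\D$ passes, and $C_i$ the expected cost of running the list on $x$. Then
\[
\E W_i\le\frac4{i+4},\qquad \E J_i\le4\log(i+1),\qquad \E C_i\le16.
\]
\end{lemma}

Two difficulties remain. These guarantees hold only in expectation, and labeling each pivot by its own majority vote would take too many labels. Algorithm~\ref{alg:build} therefore builds $O(\log\frac1\delta)$ lists and answers each call with a random one. It simulates the ideal process with two batches of labels, and each batch is shared by a group of lists.

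\begin{algorithm}[h]
\caption{\textsc{Build-Annotator}$(\xi,\delta)$}\label{alg:build}
\begin{algorithmic}[1]
\STATE $s\gets\max\{s_0,\lceil\sqrt{4000/\xi}\rceil\}$, $\ell\gets\lceil\log(s^2+s+1)\rceil$, $B\gets(400\ell)^2$, $R\gets\lceil200\log\frac6\delta\rceil$. The integer $s_0$ is an absolute constant such that $B\le s$ whenever $s\ge s_0$.
\STATE Start $R$ empty lists and split them into $\lceil R/\ell\rceil$ groups of at most $\ell$ lists. For each list draw $s$ \emph{head} instances and $s^2$ \emph{tail} instances. Put $\gamma=\frac12e^{-100\ell}$.
\STATE Below, a list is \emph{discarded} (made empty and no longer processed) if its length exceeds $400\ell$.
\FOR{each group}
\STATE Label all head instances of the group by one call to $\sortlabel(\cdot,\gamma)$.
\STATE For each list, run the ideal process on its head with these labels. Call the result its \emph{prefix}.
\STATE Run each prefix on its tail instances. Those that pass are \emph{survivors}. The \emph{charge} of a tail instance is the number of units spent on it, plus $s$ if it survives. Discard the list, with its survivors, as soon as its total charge exceeds $2000s^2$.
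\STATE Label all survivors of the group by one call to $\sortlabel(\cdot,\gamma)$.
\STATE For each list, take its survivors in order. Continue the run of each on the pivots that follow the prefix, and append it with its label if it passes.
\ENDFOR
\RETURN the procedure $\Ann$ that runs a uniformly random one of the $R$ lists on its input.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:phase1}
Let $\xi\le\frac12$. With probability at least $1-\frac\delta2$, Algorithm~\ref{alg:build} returns a $(\xi,B)$-annotator with $B=O(\log^2\frac1\xi)$. It always uses $O(\xi^{-1}\log\frac1\delta)$ instances, $O(\alpha^{-2}\log\frac1{\xi\delta})$ labels and $O(\beta^{-2}\xi^{-1}\log\frac1\delta)$ comparisons.
\end{proposition}

\subsection{Analysis of Phase 2}\label{sec:phase2}

Phase~2 reaches the crowd only through $\Ann$. Algorithm~\ref{alg:committee} first corrects most mistakes of the current classifier on a fresh sample, using the filter of \cite{ABHM17} with a head start. It then runs the smooth boosting of Barak, Hardt and Kale \cite{BHK09}. The cap on the weights keeps the booster from concentrating on the few labels that remain wrong.

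\begin{algorithm}[h]
\caption{\textsc{Committee}$(h,\eta,k)$}\label{alg:committee}
\begin{algorithmic}[1]
\STATE $n\gets Mk/\eta$, $a\gets\lceil\log_3M\rceil$, $N\gets\lceil32\log(M/\eta)\rceil$. Draw $S=(x_1,\dots,x_n)\sim\D^n$.
\STATE {\bfseries Filtering.} For each $i$, start a counter at $a$ and call $\Ann(x_i)$ up to $N$ times. Add $1$ if the answer is $-h(x_i)$, and subtract $1$ otherwise. If the counter reaches $0$, stop and set $\hat y_i=h(x_i)$. If it never does, set $\hat y_i=-h(x_i)$.
\STATE $Q_1\gets$ the uniform distribution on $[n]$.
\FOR{$j=1,\dots,T$}
\STATE $g_j\gets\textsc{Select}(Q_j)$ and $F_j\gets\{i:g_j(x_i)\ne\hat y_i\}$.
\STATE Obtain $\tilde Q_j$ from $Q_j$ by doubling the weights on $F_j$ and normalizing.
\STATE $Q_{j+1}(i)\gets\min\{\frac1{600k},\,\omega\tilde Q_j(i)\}$, with $\omega\ge1$ chosen so that the weights sum to $1$.
\ENDFOR
\RETURN $G=(g_1,\dots,g_T)$.
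\end{algorithmic}
\end{algorithm}

In the ERM variant, $\textsc{Select}(Q)$ returns some $g\in\H$ that minimizes $Q(\{i:g(x_i)\ne\hat y_i\})$. It makes no queries.

In the efficient variant, let $m=m_{1/20,\delta'}$ and $v=\lceil8\log(2m/\delta')\rceil$. Then $\textsc{Select}(Q)$ draws $2m$ independent indices from $Q$. For each drawn index $i$ it makes $v$ new calls to $\Ann(x_i)$, and keeps $(x_i,y)$ if more than half of them return the same $y\in\{-1,1\}$. It returns the output of $\A_\H$ on the first $m$ examples kept. If fewer are kept, or if $\A_\H$ gives no output within its time bound, it returns the constant $+1$.

\begin{proposition}\label{prop:phase2}
Let $\eta\in[\epsilon,1]$ be a power of two and let $k\ge d$ be an integer. Fix a classifier $h$ with $\err(h)\le\eta$ and an $(\eta/M,B)$-annotator. Run $\textsc{Committee}(h,\eta,k)$ three times independently. With probability at least $1-9e^{-k}-9T\delta'$, the majority of the three committee votes has error at most $\eta/2$, and filtering costs $O(k/\eta+kB\log\frac1\epsilon)$ units.
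\end{proposition}

Theorem~\ref{thm:main} follows by summing over the rounds; see Appendix~\ref{app:main}.

\subsection{Lower bounds}

Both results below hold in the ordered model. The crowd has exactly a $\frac12+\alpha$ (for comparisons, $\frac12+\beta$) fraction of perfect workers, and the others always give the wrong answer. The learner may know $\D$ and query any points of its support. As in Assumption~\ref{as:crowd}, it cannot recall a particular worker.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $\alpha,\beta\le\frac14$ and $\epsilon,\delta\le\frac1{100}$. Every crowdsourced PAC learner for homogeneous halfspaces in $\R^d$, with $f^*$ linear, satisfies
\begin{equation}\label{eq:region}
\alpha^2m_L=\Omega\Big(\log\frac1{\epsilon\delta}\Big)\qquad\text{and}\qquad\alpha^2m_L+\beta^2m_C=\Omega(m^*).
\end{equation}
If instead all answers are correct, then still $m_L+m_C=\Omega(d/\epsilon)$.
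\end{theorem}

\begin{remark}
Conversely, if both conditions in \eqref{eq:region} hold with large enough constants, then item 1 or item 3 of Theorem~\ref{thm:main} fits within the budget. So \eqref{eq:region} describes, up to constants, all pairs $(m_L,m_C)$ that suffice for every class of VC dimension $d$. The last sentence of the theorem shows that the noiseless lower bound $\Omega(d+\frac1\epsilon)$, whose sharpness was left open in \cite{ZS22}, is not sharp.
\end{remark}

A \emph{black-box learner} is told $d$, obtains information about $\H$ only from the crowd and from calls to $\A_\H$, and must succeed for every class of VC dimension at most $d$ and every proper consistent learner $\A_\H$. Such learners have the sample complexity in Assumption~\ref{as:pac} for a suitable $K$ \cite{BEHW89}, so our efficient variant is a black-box learner.

\begin{theorem}\label{thm:blackbox}
Let $d$ be sufficiently large, $\alpha,\beta\le\frac14$ and $\epsilon,\delta\le\frac1{10}$. A black-box learner that makes at most $e^{\sqrt d/16}$ calls to $\A_\H$ satisfies $\alpha^2m_L+\beta^2m_C\ge\frac1{560}d\log d$.
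\end{theorem}

By Remark~\ref{rmk:price}, for $\delta\ge1/\mathrm{poly}(d)$ the efficient variant has $\beta^2m_C=O(m^*+d\log d\,(\log\log d)^5)$. It therefore matches these lower bounds up to a factor $(\log\log d)^5$ in the additive term.

\section{Conclusion}

Any VC class can be learned from the crowd with the number of labels needed for one noisy binary search, together with $O(\beta^{-2})$ comparisons for each example used by an optimal noiseless learner. Both quantities are optimal in the sense of \eqref{eq:region}. For efficient learners with $\epsilon>\log^{-2}(d/\delta)$, we have not determined the exact additive term. A factor polynomial in $\log\log d$ remains, and the gap is larger when $\delta$ is superpolynomially small in $d$. Optimal bounds under an adversarial majority also remain open.

\appendix

\section{Omitted Proof from Section~\ref{sec:sort}}

The standard inequalities used in the appendices are collected in Appendix~\ref{app:useful}.

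\begin{proof}[Proof of Proposition~\ref{prop:sort}]
Merge sort holds $O(|U|\log u)$ duels, and never more than $|U|^2$. This gives the comparison bound. By (D1), with probability at least $1-\gamma/2$ all duels between opposite labels are decided correctly.

On this event all negatives precede all positives in the output. To see this, consider merging two lists with that property, where the loser of the duel between the two front elements is output next. While a negative remains, some front element is negative. It loses to any positive, so the next output is negative.

It remains to find the number $c\in\{0,\dots,|U|\}$ of negatives, and we recall the argument of \cite{FRPU94}. Take a balanced binary tree whose nodes are intervals of candidates for $c$, and extend each leaf by an infinite path of copies of itself. Start at the root. In each step, use at most two labels to test whether $c$ lies in the current interval, and move to the parent if it does not. (The root needs no test.) Otherwise move to a child, chosen by at most one more label.

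Obtain each of these labels from $O(\alpha^{-2})$ queries, with error probability at most $\frac1{30}$. Given the past, a step then moves toward the far end of the path of $c$ with probability at least $0.9$, and otherwise it moves one edge away. By Hoeffding's inequality, the net progress after $r$ steps is at least $r/2$ except with probability $e^{-0.045r}$. For a suitable $r=O(\log\frac u\gamma)$, the walk therefore ends on the path of $c$ with probability at least $1-\gamma/2$.
\end{proof}

\section{Analysis of Phase 1}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Condition on the list after $i$ instances, and let $w(x)$ be the probability that $x$ passes it. Thus $W_i=\E_xw(x)$. Let $W^+$ and $W^-$ be the contributions to $W_i$ of the positive and the negative instances. Let $\rho(x,z)$ be the probability that the pivot $(z,h^*(z))$, placed in the next position, stops an instance $x$ that reaches it. If $h^*(x)=h^*(z)$, then (D2) gives $\rho(x,z)+\rho(z,x)=1$. The next instance $z$ is appended with probability $w(z)$. Symmetrizing over independent $x,z\sim\D$ gives
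\begin{equation}\label{eq:drift}
\E[W_i-W_{i+1}\mid\text{list}]=\E_{x,z}[w(x)w(z)\rho(x,z)]\ge\frac{(W^+)^2+(W^-)^2}{2}\ge\frac{W_i^2}4 .
\end{equation}
Let $e_i=\E W_i$. Jensen's inequality gives $e_{i+1}\le e_i-e_i^2/4$, so $1/e_{i+1}\ge1/e_i+\frac14$. Since $e_0=1$, we get $e_i\le\frac4{i+4}$. Consequently $\E J_i=\sum_{r<i}e_r\le4\log(i+1)$.

Given the list, the next instance is appended with probability $W_i$, and otherwise $W_{i+1}=W_i$. So \eqref{eq:drift} says that $\E[W_{i+1}\mathbf 1\{\text{appended}\}\mid\text{list}]\le\frac34W_i^2$. Hence
\[
\E\big[(\tfrac43)^{J_{i+1}}W_{i+1}\mid\text{list}\big]\le(\tfrac43)^{J_i}\big((1-W_i)W_i+W_i^2\big)=(\tfrac43)^{J_i}W_i .
\]
Let $V_j$ be the probability that $x\sim\D$ passes the first $j$ pivots, with $V_j=0$ if $J_i<j$. Stop this nonnegative supermartingale when the length reaches $j$, or at time $i$ if that comes first. This gives $\E V_j\le(\frac34)^j$. Therefore $\E C_i\le\sum_{j\ge1}j\,\E V_{j-1}\le16$.
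\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase1}]
\emph{Resources.} We have $s^2=O(1/\xi)$ and $\ell=O(\log\frac1\xi)$. The algorithm draws $R(s+s^2)$ instances. A run of a list costs at most $B\le s$ units, and a list that is not discarded has at most $2000s$ survivors. So, apart from \sortlabel, each list costs $O(s^2)$ units.

There are $2\lceil R/\ell\rceil$ calls to \sortlabel. Each is on at most $2000s\ell$ instances, and together they are on $O(Rs)$ instances. By Proposition~\ref{prop:sort} they use $O(\alpha^{-2}\ell\lceil R/\ell\rceil)=O(\alpha^{-2}(R+\ell))$ labels and $O(\beta^{-2}Rs\ell^2)=O(\beta^{-2}Rs^2)$ comparisons. These are the stated bounds.

\medskip\emph{Most lists are good.} Couple each list with an ideal process that reads the same head and tail, uses the same randomness for each pair of an instance and a list position, and is never discarded. These $R$ processes are independent. By Lemma~\ref{lem:ideal}, the final length, the total charge and the final passing probability of each have expectations at most $4\ell$, $s^2(16+s\cdot\frac4s)=20s^2$ and $4/s^2$. By Markov's inequality, with probability at least $0.97$ they are at most $400\ell$, $2000s^2$ and $400/s^2$, respectively. By Hoeffding's inequality, this holds for at least $0.92R$ of the processes, except with probability $e^{-R/200}$.

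Say that a group \emph{fails} if one of its two calls to \sortlabel\ returns a wrong label. Groups fail independently, each with probability at most $e^{-100\ell}$. Let $X$ be the number of lists in failed groups. Then
\[
\E e^{100X}\le(1+e^{100\ell}e^{-100\ell})^{\lceil R/\ell\rceil}\le2^R,
\qquad\text{so}\qquad \Pr(X>0.02R)\le2^Re^{-2R}\le e^{-R}.
\]
In a group that does not fail, each list follows its ideal process unless that process exceeds the limit on length or charge. Thus, except with probability $e^{-R/200}+e^{-R}$, at least $0.9R$ lists are \emph{good}: they are correctly labeled and have passing probability at most $400/s^2$.

\medskip\emph{Properties (A1) and (A2).} On this event, $\Pr(\Ann(x)=-h^*(x))\le0.1+\frac1{32}<\frac14$ for every $x$. Let $b(x)$ be the probability that $\Ann$ picks a good list and $x$ passes it. Then $\Pr(\Ann(x)=h^*(x))\ge0.9-\frac1{32}-b(x)$, so $x$ is covered if $b(x)\le0.1$. Since $\E_xb(x)\le400/s^2$, the uncovered points have mass at most $4000/s^2\le\xi$.

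\medskip\emph{Property (A3).} This must take account of all lists, including the mislabeled ones. Condition on all prefixes, and let $\chi_r$ be the expected charge of a fresh instance under the prefix of list $r$. The pivots after the prefix cost at most $B\le s$ units and are reached only by survivors. So the expected cost of the final list on $x\sim\D$ is at most $\chi_r$.

The $s^2$ tail charges of a list are i.i.d.\ in $[0,2s]$. If $\chi_r>4000$, the Chernoff bound shows that the list escapes being discarded with probability at most $\exp(-\chi_rs/16)\le e^{-s}$. Let $Y$ count the lists with $\chi_r>4000$ whose total charge is at most $2000s^2$. Given the prefixes these events are independent, so $\E e^{sY}\le2^R$ and $\Pr(sY>2R)\le e^{-R}$. If $sY\le2R$, the expected cost of $\Ann$ is at most $4000+BY/R\le4002$.

The total failure probability is at most $e^{-R/200}+2e^{-R}\le\delta/2$.
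\end{proof}

\section{Analysis of Phase 2}

\subsection{The majority of three committees}

Step~1 below combines a local VC bound with the subsampling of voters from \cite{SFBL98}. Steps~2 and~3 follow the method of \cite{RZ26}, which bounds moments of the overlap of two error sets through conditional inclusion probabilities. We use a varying exponent in place of their weighted functional.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\mu=\frac n\kappa\D$. For one run $(S,G)$, define a random set $E$. If $G$ $\kappa$-fits $S$, then $E$ is the set of points misclassified by at least half of the members of $G$. Otherwise $E=\emptyset$. The constants $C_1,\dots,C_4$ in this proof are absolute.

\medskip\noindent{\bfseries Step 1.} We claim that for every fixed set $A$ and every $u\ge0$,
\begin{equation}\label{eq:local}
\Pr\big(\mu(E\cap A)>C_1(1+\mu(A)^{1/4}+u/\kappa)\big)\le3e^{-u}.
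\end{equation}
Write $z=\mu(A)$. If $z\le8+8u/\kappa$, the claim holds with $C_1\ge8$, so assume otherwise. The number $n_A$ of sample points in $A$ is binomial with mean $\kappa z\ge8u$. Hence $\kappa z/2\le n_A\le2\kappa z$ except with probability $2e^{-u}$. Condition on such a value of $n_A$. The sample points in $A$ are then i.i.d.\ from the conditional distribution $\D_A$.

Put $q=\lceil32\log z\rceil$. Consider the family of all sets
\[
L=\{x:\text{at least }3q/8\text{ of }g_1,\dots,g_q\text{ misclassify }x\},\qquad g_1,\dots,g_q\in\H .
\]
Since $d\le\kappa\le2n_A$, Sauer's lemma bounds its growth function at $2n_A$ by $(2en_A/\kappa)^{\kappa q}\le(4ez)^{\kappa q}$. By Lemma~\ref{lem:vc}, except with probability $e^{-u}$ every such $L$ satisfies
\begin{equation}\label{eq:rel}
n_A\D_A(L)\le2|S\cap A\cap L|+4\kappa q\log(4ez)+4\log4+4u .
\end{equation}
Suppose that $G$ $\kappa$-fits $S$, and draw $g_1,\dots,g_q$ independently and uniformly from $G$. By Hoeffding's inequality, a point of $E$ lies outside $L$ with probability at most $e^{-q/32}\le1/z\le\frac18$. Likewise, all but $\kappa$ of the sample points lie in $L$ with probability at most $1/z$. Averaging \eqref{eq:rel} over this draw and using $n_A/z\le2\kappa$ gives
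\[
\tfrac78\,n_A\D_A(E)\le6\kappa+4\kappa q\log(4ez)+4\log4+4u .
\]
Thus $\mu(E\cap A)=z\D_A(E)\le2n_A\D_A(E)/\kappa=O(\log^2z+u/\kappa)$, which proves \eqref{eq:local}.

\medskip\noindent{\bfseries Step 2.} Let $\mathcal E$ be an event of probability $p>0$. Put $\pi(x)=\Pr(x\in E\mid\mathcal E)$ and $b=1+\frac1\kappa\log\frac1p$. Conditioned on $\mathcal E$, the probability in \eqref{eq:local} is at most $\min\{1,3e^{-u}/p\}$, whose integral over $u\ge0$ is $1+\log\frac3p$. So for every fixed $A$,
\[
\int_A\pi\,d\mu=\E[\mu(E\cap A)\mid\mathcal E]\le C_2\big(\mu(A)^{1/4}+b\big).
\]
For $t\in(0,1]$, apply this to the deterministic set $A_t=\{\pi>t\}$. The left side is at least $t\mu(A_t)$. Therefore $\mu(A_t)\le\max\{(2C_2/t)^{4/3},\,2C_2b/t\}\le C_3b\,t^{-4/3}$. For every $\sigma\in[\frac32,2]$ it follows that
\begin{equation}\label{eq:onestep}
\int\pi^\sigma d\mu=\int_0^1\sigma t^{\sigma-1}\mu(A_t)\,dt\le9C_3b\le C_4\,p^{-1/(2\kappa)} .
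\end{equation}
The last inequality uses $1+y\le2e^{y/2}$.

\medskip\noindent{\bfseries Step 3.} For $0\le j\le\kappa$, let $p_j(x_1,\dots,x_j)=\Pr(x_1,\dots,x_j\in E)$, with $p_0=1$, and let $\sigma_j=\frac32+\frac j{2\kappa}$. Applying \eqref{eq:onestep} to $\mathcal E=\{x_1,\dots,x_{j-1}\in E\}$ gives
\[
\int p_j^{\sigma_j}\,d\mu(x_j)\le C_4\,p_{j-1}^{\sigma_j-1/(2\kappa)}=C_4\,p_{j-1}^{\sigma_{j-1}} .
\]
This also holds when $p_{j-1}=0$. For an independent copy $E'$ of $E$, Fubini's theorem and $\sigma_\kappa=2$ now give
\[
\E\big[\mu(E\cap E')^\kappa\big]=\int p_\kappa^2\,d\mu^{\otimes\kappa}\le C_4^\kappa .
\]
By Markov's inequality, $\mu(E\cap E')\le eC_4$ except with probability $e^{-\kappa}$. When all three committees fit their samples, every mistake of $h$ lies in one of the three pairwise intersections of their sets $E$. The theorem follows with $C_0=\max\{1,3eC_4\}$.
\end{proof}

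\subsection{Analysis of \textsc{Committee}}

We work under the hypotheses of Proposition~\ref{prop:phase2}. Call an index $i$ \emph{bad} if $x_i$ is uncovered or $\hat y_i\ne h^*(x_i)$.

\begin{lemma}\label{lem:filter}
Except with probability $2e^{-k}$, there are at most $6k$ bad indices and filtering costs at most $4ac_0n+2MkNB$ units.
\end{lemma}
\begin{proof}
Suppose $h(x)=h^*(x)$. By (A1) the counter rises with probability at most $\frac14$ in each step. Its drift is at most $-\frac12$, so the expected number of calls is at most $2a$. Since $N\ge4a$, avoiding $0$ for $N$ steps requires more than $(N-a)/2\ge3N/8$ rises. This has probability at most $e^{-N/32}\le\eta/M$.

Suppose $h(x)\ne h^*(x)$ and $x$ is covered. The counter now rises with probability at least $\frac34$. By the gambler's ruin formula, it ever reaches $0$ with probability at most $3^{-a}\le1/M$. Such points have mass at most $\eta$, and the uncovered points have mass at most $\eta/M$.

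So each index is bad with probability at most $3\eta/M$, independently of the others. The expected number of bad indices is at most $3k$, and the number exceeds $6k$ with probability at most $e^{-k}$.

Given $x$, the cost of a call is independent of the event that the call is made. By (A3), the expected cost of an index is therefore at most $2ac_0+\eta NB$. These costs are independent and lie in $[0,NB]$, and their sum has mean at most $2ac_0n+MkNB$. By the Chernoff bound, the sum exceeds twice this value with probability at most $e^{-Mk/3}\le e^{-k}$.
\end{proof}

\begin{lemma}\label{lem:select}
Fix $S$ and $\hat y$ with at most $6k$ bad indices, and let $Q(i)\le\frac1{600k}$ for all $i$. In either variant, except with probability $3\delta'$, $\textsc{Select}(Q)$ returns some $g\in\H$ with $Q(\{i:g(x_i)\neq\hat y_i\})\le\frac1{10}$.
\end{lemma}
\begin{proof}
The bad indices have weight at most $0.01$. In the ERM variant the claim follows by comparing $g$ with $h^*$.

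Consider the efficient variant. By (A1) and Hoeffding's inequality, a draw is kept with the wrong label with probability at most $e^{-v/8}\le\delta'/(2m)$. So no wrong label is kept, except with probability $\delta'$.

Let $r_i$ be the probability that a draw of $i$ is kept with its true label. If $x_i$ is covered, then $r_i\ge1-e^{-v/8}\ge0.99$. Hence $\sum_iQ(i)r_i\ge0.98$, and at least $m$ of the $2m$ draws are kept correctly, except with probability $e^{-0.9m}\le\delta'$. Given their number, the correctly kept draws are i.i.d.\ from the distribution $Q'(i)\propto Q(i)r_i$.

By Assumption~\ref{as:pac}, except with a further probability $\delta'$, the output $g$ belongs to $\H$ and has error at most $\frac1{20}$ under $Q'$. For an index that is not bad we have $Q(i)\le Q'(i)/0.99$ and $\hat y_i=h^*(x_i)$. Therefore $Q(\{i:g(x_i)\neq\hat y_i\})\le0.01+0.05/0.99<\frac1{10}$.
\end{proof}

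\begin{lemma}\label{lem:boost}
If $Q_j(F_j)\le\frac1{10}$ for all $j$, then fewer than $600k$ indices belong to more than $T/4$ of the sets $F_j$.
\end{lemma}
\begin{proof}
This is the usual relative-entropy argument \cite{BHK09}. Suppose there are $600k$ such indices, and let $P$ be uniform on them. Write $\log(Q_{j+1}(i)/\tilde Q_j(i))=\log\omega-\theta_i$. Then $\theta_i\ge0$, and $\theta_i>0$ only if $Q_{j+1}(i)=\frac1{600k}\ge P(i)$. Hence
\[
\KL(P\|\tilde Q_j)-\KL(P\|Q_{j+1})=\log\omega-\sum_iP(i)\theta_i\ge\log\omega-\sum_iQ_{j+1}(i)\theta_i=\KL(Q_{j+1}\|\tilde Q_j)\ge0 .
\]
Also $\KL(P\|\tilde Q_j)=\KL(P\|Q_j)-P(F_j)\log2+\log(1+Q_j(F_j))$. Sum over $j$ and use $\KL(P\|Q_1)=\log\frac n{600k}\le\log\frac M\epsilon\le\frac T{20}$. This gives
\[
\frac{T\log 2}4<\log2\sum_jP(F_j)\le\frac T{20}+\frac T{10},
\]
which is false because $\frac14\log2>0.17$.
\end{proof}

\subsection{Performance guarantee of Phase 2}

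\begin{proof}[Proof of Proposition~\ref{prop:phase2}]
Since $n\ge1212k$, every $Q_j$ satisfies the cap in Lemma~\ref{lem:select}. By Lemmas~\ref{lem:filter}--\ref{lem:boost}, except with probability $2e^{-k}+3T\delta'$, a run meets the cost bound of Lemma~\ref{lem:filter} and its committee $606k$-fits its sample. That cost bound is $O(k/\eta+kB\log\frac1\epsilon)$.

With $h$ and $\Ann$ fixed, the three runs are i.i.d. Apply Theorem~\ref{thm:three} with $\kappa=606k$. Except with a further probability $3e^{-k}$, the error is at most $606C_0k/n=606C_0\eta/M\le\eta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze the algorithm without the early halt. By Proposition~\ref{prop:phase1}, with probability at least $1-\delta/2$, Phase~1 returns an $(\epsilon/M,B)$-annotator with $B=O(\log^2\frac1\epsilon)$. It uses $O(m^*)$ instances and $O(m^*/\beta^2)$ comparisons. It also uses $O(\alpha^{-2}\log\frac1{\epsilon\delta})$ labels, and no label is requested afterwards.

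We have $\err(h_0)\le1$, and $2^{1-t}\ge\epsilon$ for $t\le\tau$. Apply Proposition~\ref{prop:phase2} to each round, conditionally on the earlier ones. Then $\err(h_t)\le2^{-t}$ for all $t\le\tau$ and all the cost bounds hold, except with probability
\[
\sum_{t=1}^\tau\big(9e^{-k_t}+9T\delta'\big)\le\frac{9e^{-5}\delta}{1-e^{-1}}+\frac\delta4\le\frac\delta2 .
\]
In particular $\err(h_\tau)\le\epsilon$.

Put $k=d+\log\frac1\delta$. Phase~2 draws $\sum_t3Mk_t2^{t-1}=O\big(\sum_t(k+\tau-t)2^t\big)=O(m^*)$ instances. Filtering costs
\[
O\Big(m^*+\tau(k+\tau)\log^3\frac1\epsilon\Big)=O(m^*)
\]
units, because any fixed power of $\log\frac1\epsilon$ is $O(1/\epsilon)$. This is the whole cost of Phase~2 in the ERM variant.

The efficient variant also makes $3\tau T=O(\log^2\frac1\epsilon)$ calls to \textsc{Select}, each costing at most $2mvB$ units. Here $m=O(k+\log(\tau T))$ and $v=O(\log\frac d\delta+\log(\tau T))$. Since $\log^2(\tau T)=O(\log\frac1\epsilon)$, we have $mv=O(k\log\frac d\delta\log\frac1\epsilon)$. These calls therefore cost $O(k\log\frac d\delta\log^5\frac1\epsilon)$ units in total, which is the second term in item 2. Every step takes polynomial time; in particular, $\omega$ is found by sorting the weights.

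All these bounds hold on the event of success. Halting when they are exceeded makes them hold on every execution, without affecting that event.

For item 3, let $\Ann(x)$ be the majority of $O(\alpha^{-2})$ labels of $x$, enough for error probability at most $\frac14$, and count one call as one unit. This is a $(0,1)$-annotator, and the analysis of Phase~2 applies unchanged.\qed

\section{Proofs of the Lower Bounds}

Write $\Psi=\alpha^2m_L+\beta^2m_C$. Give weight $\alpha^2$ to a label query and weight $\beta^2$ to a comparison query, so that the total weight is at most $\Psi$. For $\gamma\le\frac14$,
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Ber}(\tfrac12+\gamma)\,\|\,\mathrm{Ber}(\tfrac12-\gamma)\big)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2 .
\end{equation}
Consider two targets with the same $\D$. By \eqref{eq:kl} and the chain rule, the divergence between the laws of the two transcripts is at most $16$ times the expected weight, under the first target, of the queries whose correct answers differ. Comparing a point with itself gives no information, and we ignore such queries.

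\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Labels.} We use the reduction to thresholds from \cite{XZS17}. Let $n=\lfloor\frac1{2\epsilon}\rfloor$, and let $\D$ be uniform on the points $x_j=(1,j,0,\dots,0)$, $j\in[n]$. For $\theta\in\{0,\dots,n\}$, take the linear function with $f_\theta(x_j)=j-\theta-\frac12$. Comparisons do not depend on $\theta$, so all pairwise divergences are at most $16\alpha^2m_L$. Each point has mass greater than $\epsilon$, so a successful learner identifies $\theta$. By Lemma~\ref{lem:testing},
\[
16\alpha^2m_L\ge\max\Big\{\log\frac1{4\delta},\ (1-\delta)\log(n+1)-\log2\Big\}=\Omega\Big(\log\frac1{\epsilon\delta}\Big).
\]

\emph{A family on which comparisons act as labels.} That comparisons can be useless in $\R^3$ was shown in \cite{KLMZ17}. We use a direct sum of three-dimensional examples. Fix integers $1\le b\le d/3$ and $n\ge1$. For $a\in[b]$ and $j\in[n]$, give the point $x_{a,j}$ the \emph{rank} $r=(a-1)n+j$. It equals $(4n^2)^r(1,j,j^2)$ on the $a$-th triple of coordinates and zero elsewhere. Let $\D$ be uniform on these $bn$ points.

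For $\theta\in\{0,\dots,n\}^b$, let $f_\theta$ have coefficients $(\frac12-\theta_a^2,\,2\theta_a,\,-1)$ on the $a$-th triple. Then
\[
f_\theta(x_{a,j})=(4n^2)^r\big(\tfrac12-(j-\theta_a)^2\big).
\]
So $x_{a,j}$ is positive exactly when $\theta_a=j$. The last factor has absolute value in $[\frac12,n^2]$, so $|f_\theta|$ increases strictly with the rank. The correct answer to a comparison is therefore determined by the label of the point of higher rank.

Assign each comparison to that point, and each label query to the point queried. Let $\Psi_{a,j}$ be the weight assigned to $x_{a,j}$. Fix all coordinates of $\theta$ other than $\theta_a$, and let $P_j$ and $\E_j$ refer to the transcript when $\theta_a=j$. For $j\ge1$ we have $\KL(P_0\|P_j)\le16\E_0\Psi_{a,j}$. Let $\mathcal W_a$ be the event that the output misclassifies some point of block $a$. Lemma~\ref{lem:testing}, applied to the event that the output is positive at $x_{a,j}$, gives
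\begin{equation}\label{eq:two}
P_0(\mathcal W_a)+P_j(\mathcal W_a)\ge\tfrac12\exp(-16\E_0\Psi_{a,j}).
\end{equation}

\emph{The term $\frac1\epsilon\log\frac1\delta$.} Take $b=1$ and $n=\lfloor\frac1{2\epsilon}\rfloor$. A successful output makes no mistake, so the left side of \eqref{eq:two} is at most $2\delta$. Taking logarithms and summing over $j$ gives $16\Psi\ge n\log\frac1{4\delta}$.

\emph{The term $d/\epsilon$.} Take $b=\lfloor d/3\rfloor$ and $n=\lfloor\frac1{16\epsilon}\rfloor$. Draw the $\theta_a$ independently, equal to $0$ with probability $\frac12$ and otherwise uniform on $[n]$. A successful output errs on at most $\epsilon bn\le b/16$ points. Hence $\frac1b\sum_a\Pr(\mathcal W_a)\le\frac1{16}+\delta\le\frac18$.

Average \eqref{eq:two} over the other coordinates of $\theta$, over $j$, and over $a$. Jensen's inequality and the bound $\E[\Psi_{a,j}\mid\theta_a=0]\le2\E\Psi_{a,j}$ give
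\[
\frac18\ge\frac1b\sum_a\Pr(\mathcal W_a)\ge\frac14\exp\Big(-\frac{32\Psi}{bn}\Big).
\]
Thus $\Psi\ge\frac{\log 2}{32}\,bn=\Omega(d/\epsilon)$, which completes the proof of \eqref{eq:region}.

\emph{Correct answers.} Now give every query weight $1$. The runs under $P_0$ and $P_j$ agree until a query is assigned to $x_{a,j}$. So \eqref{eq:two} holds with $1-\E_0\Psi_{a,j}$ on the right. The same averaging gives $\frac18\ge\frac12\big(1-\frac{2(m_L+m_C)}{bn}\big)$, that is, $m_L+m_C\ge\frac38bn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Let $\D$ be uniform on $\X=[d^2]$, let $h^*$ be a uniformly random labeling, and put $f^*(i)=i\,h^*(i)$. A comparison of two points is then a noisy label of the larger one. Let $\H$ consist of $h^*$ and all labelings with fewer than $d$ positives. Its VC dimension is at most $d$.

Given a sample, let $P$ be the set of points that it labels positive. If $|P|<d$, then $\A_\H$ returns the labeling whose positive set is $P$. If $|P|\ge d$, it returns $h^*$ when $h^*$ is positive on all of $P$, and the all-negative labeling otherwise. This learner is proper, and it is consistent on every sample labeled by a member of $\H$.

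Suppose $\Psi<\frac1{560}d\log d$. In the \emph{blind run}, every call with $|P|\ge d$ is answered by the all-negative labeling, and the same budgets are enforced. Its answers to calls do not depend on $h^*$. Given the transcript of the blind run, including the learner's coins, the bits $h^*(i)$ are therefore independent. Let $p_i$ be the posterior probability that $h^*(i)=1$, and define
\[
\phi(p)=-\tfrac12\log\big(4p(1-p)\big)\ge2(p-\tfrac12)^2,\qquad\Phi=\sum_i\phi(p_i).
\]
Initially $\Phi=0$. Consider a query of weight $\gamma^2$, and let $\nu(y)\in[\frac12-\gamma,\frac12+\gamma]$ be the conditional probability of the answer $y$. By Bayes' rule, this answer changes $\Phi$ by $\log(2\nu(y))-\frac12\log(1-4\gamma^2)$. Using $\log t\le t-1$, the expected change is at most $4\gamma^2+\frac{2\gamma^2}{1-4\gamma^2}\le7\gamma^2$. So at the end $\E\Phi\le7\Psi\le\frac1{80}d\log d$.

With probability at least $0.9$ we thus have $\Phi\le\frac18d\log d$. In that case at most $d/2$ points have $\phi(p_i)>\frac14\log d$, and every other point has $1-p_i\ge\frac1{4\sqrt d}$. Given such a transcript, each set $P$ with $|P|\ge d$ that was submitted during the run is entirely positive with probability at most $e^{-\sqrt d/8}$. The real and blind runs coincide unless one of these sets is entirely positive. So they differ with probability at most $0.1+e^{-\sqrt d/16}$.

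The expected accuracy of the output of the blind run is at most
\[
\frac12+\E\frac1{d^2}\sum_i|p_i-\tfrac12|\le\frac12+\sqrt{\frac{\E\Phi}{2d^2}}=\frac12+o(1).
\]
By Markov's inequality, its accuracy reaches $0.9$ with probability at most $\frac59+o(1)$. The real run therefore succeeds with probability at most $\frac59+0.1+o(1)<0.9$, on average over $h^*$. This contradicts $\delta\le\frac1{10}$.
\end{proof}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}[Hoeffding and Chernoff bounds]
Let $Z$ be a sum of $n$ independent random variables in $[0,1]$. For $t\ge0$, each of $\Pr(Z\ge\E Z+tn)$ and $\Pr(Z\le\E Z-tn)$ is at most $e^{-2t^2n}$. Moreover, $\Pr(Z\le\frac12\E Z)\le e^{-\E Z/8}$, and $\Pr(Z\ge2z)\le e^{-z/3}$ for every $z\ge\E Z$.
\end{lemma}

\begin{lemma}[Relative VC bound]\label{lem:vc}
Let $\mathcal L$ be a family of sets with growth function $\Pi$, let $S\sim P^n$, and let $u>0$. With probability at least $1-e^{-u}$, every $L\in\mathcal L$ satisfies $nP(L)\le2|S\cap L|+4\log(4\Pi(2n))+4u$.
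\end{lemma}

This follows from the Vapnik--Chervonenkis inequality $nP(L)-|S\cap L|\le2\sqrt{nP(L)(\log(4\Pi(2n))+u)}$, which holds for all $L$ with the same probability \cite[Theorem~5.1]{BBL05}, together with $2\sqrt{ab}\le a/2+2b$.

\begin{lemma}[Bretagnolle--Huber and Fano inequalities; see {\cite[Chapter~2]{Tsy09}}]\label{lem:testing}
For probability measures $P,Q$ and any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-\KL(P\|Q)}$. If a test identifies each of $P_0,\dots,P_n$ with probability at least $1-\delta$, then $\max_{i,j}\KL(P_i\|P_j)\ge(1-\delta)\log(n+1)-\log2$.
\end{lemma}

\end{document}
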